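\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{Outer Contours of Wasserstein Barycenters of Elliptically Contoured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elliptically contoured distributions with a common generator function have an elliptically contoured Wasserstein barycenter. We ask what remains true if the generator functions agree only outside a bounded interval: do the contours of the barycenter become ellipsoids far from the center? For two distributions with Gaussian tails they do. We prove that in general they do not. In every large dimension $d$, we take $d$ nondegenerate Gaussian distributions and one radially contoured distribution, obtained by changing the standard Gaussian generator on a single shell. All outer contours of the barycenter then stay a fixed relative distance from every ellipsoid. Nonconvex contours occur arbitrarily far out, and the rate of Gaussian decay oscillates forever, by a factor as large as we wish. The marginals can all be smooth and strongly log-concave, and the change can be arbitrarily small in total variation.
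\end{abstract}

\section{Introduction}

The Wasserstein barycenter \cite{AC} is explicit for few families of distributions. The barycenter of Gaussian distributions is Gaussian, and the same holds for elliptically contoured distributions with any one generator function \cite{Gel,AC,ABCM}. Radially contoured distributions are also preserved, even when their generator functions differ \cite{CRT,GW,CZ}.

Chen and Zhang \cite{CZ} computed two barycenters of elliptically contoured distributions with different generator functions. They observed that the inner contours look like ellipses while the outer ones do not. An exact nonelliptical barycenter, with bounded support, was later found by del Barrio, Matr\'an and Rodr\'iguez-V\'itores \cite{BMR}, and Ansari and R\"uschendorf \cite{AR} analyzed the transport cost between different generators. Barycenters are also known to lose convexity of their contours in dimension at least two, through examples with bounded support \cite{SW,ZM}. None of these results describes the contours at infinity. Neither does the stability theory of barycenters \cite{LL,CDM}, which measures errors in Wasserstein distance. The closest work on tails that we know is that of de Valk and Segers \cite{VS}. For two regularly varying distributions, they show under mild conditions that the tails of the marginals determine the tail of the optimal coupling.

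The observation of Chen and Zhang suggests a question. \emph{If the generator functions agree outside a bounded interval, are the outer contours of the barycenter asymptotically ellipsoids?} One would expect so, since far from the center all the marginals look like members of one elliptical family.

We show that the answer is no, already for the Gaussian generator. Let $w\ge0$ be any nonzero continuous function with compact support in $(0,\infty)$, and let
\begin{equation}\label{mu0}
\mathrm d\mu_0(y)\ \propto\ \exp\Big(-\tfrac12\norm y^2-R^2w\big(\norm y/R\big)\Big)\,\mathrm dy .
\end{equation}
For every large $d$ we give explicit Gaussian distributions $\mu_1,\dots,\mu_d$ on $\R^d$ with the following property (Theorem \ref{main}). For all large $R$, the rescaled outer contours of the barycenter of $\mu_0,\dots,\mu_d$ stay away from all ellipsoids, and the logarithm of its tail probability is not asymptotically quadratic. The perturbation lives at the single scale $R$, but it reappears in the barycenter at an infinite sequence of geometrically growing scales.

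Section \ref{s2} recalls the optimality conditions for barycenters. Section \ref{s3} defines outer contours and, for comparison, treats two distributions. Section \ref{s4} gives the construction and shows that the perturbation reproduces itself. Section \ref{s5} proves the main theorem, and Section \ref{s6} discusses what is left open.

\textbf{Notation}
\begin{itemize}
\item $\norm x$ and $\inner xy$ are the Euclidean norm and inner product, and $|E|$ is the Lebesgue measure of $E$.
\item $e_1,\dots,e_d$ is the standard basis of $\R^d$, $\mathbf 1=\sum_ke_k$ and $e=\mathbf 1/\sqrt d$.
\item $E_d(0,\Sigma,\rho)$ is the distribution with density proportional to $\rho(y^T\Sigma^{-1}y)$, where $\Sigma$ is positive definite.
\item An ellipsoid is the image of a closed ball under an affine map, possibly singular.
\item $d_H$ is the Hausdorff distance between nonempty compact sets.
\end{itemize}

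\section{Review of related results}\label{s2}

Let $\mu_j$ be finitely many distributions on $\R^d$ with densities and finite second moments, and let $\lambda_j>0$ be weights with sum $1$. Their barycenter is the minimizer $\mu$ of $\sum_j\lambda_jW_2(\mu_j,\mu)^2$.

\begin{theorem}[{Agueh and Carlier \cite[Section 3]{AC}}]\label{AC}
The barycenter $\mu$ exists and is unique. There are lower semicontinuous convex functions $\psi_j$ with $(\nabla\psi_j)_\#\mu_j=\mu$ whose Legendre transforms satisfy $\sum_j\lambda_j\psi_j^*(x)\le\norm x^2/2$ for all $x$, with equality $\mu$-almost everywhere.
\end{theorem}

We recall some standard consequences. The $\psi_j^*$ are finite, hence continuous, so equality holds on $\supp\mu$. At such a point $x$, any subgradients $y_j\in\partial\psi_j^*(x)$ satisfy $\sum_j\lambda_jy_j=x$, and are therefore unique. Thus $T_j=\nabla\psi_j^*$ is defined on all of $\supp\mu$, and
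\[
(T_j)_\#\mu=\mu_j,\qquad \sum_j\lambda_jT_jx=x .
\]
Young's inequality gives $\frac12\|\sum_j\lambda_jy_j\|^2\le\sum_j\lambda_j\psi_j(y_j)$ for all $y_j$, with equality if $y_j=T_jx$ for one $x\in\supp\mu$. Hence, for any $x_1,\dots,x_n\in\supp\mu$ and any permutations $\pi_j$ of $\{1,\dots,n\}$,
\begin{equation}\label{exchange}
\sum_{i=1}^n\Big\|\sum_j\lambda_jT_jx_{\pi_j(i)}\Big\|^2\le\sum_{i=1}^n\norm{x_i}^2 .
\end{equation}
This is the cyclical monotonicity of the multimarginal problem of Gangbo and \'Swi\k{e}ch \cite{GS}. We call $T_jx$ the $j$-th component of $x$. Exchanging the $j$-th components of two points gives
\[
\lambda_j\norm{T_jx-T_jx'}^2\le\inner{T_jx-T_jx'}{x-x'},
\]
so $T_j$ is $\lambda_j^{-1}$-Lipschitz.

Sets $G_i\subset\R^n$ \emph{converge} to $G$ if each point of $G$ is the limit of a sequence of points $P_i\in G_i$, and every cluster point of any sequence $P_i\in G_i$ lies in $G$. Every sequence of sets has a subsequence converging to a closed, possibly empty, set \cite[Theorem 4.18]{RW}. We also use Rockafellar's theorem: a cyclically monotone set is contained in the subdifferential of a proper lower semicontinuous convex function \cite[Theorem 12.25]{RW}.

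\section{Outer contours of Wasserstein barycenters}\label{s3}

\begin{definition}[Contour region]
If $\mu$ has a density $f$, its contour region $\Omega_s$ at level $s>0$ is the support of the restriction of $\mu$ to $\{f\ge e^{-s^2/2}\}$.
\end{definition}

These sets increase with $s$ and do not depend on the version of $f$. For $N(0,\Sigma)$, the sets $s^{-1}\Omega_s$ tend to $\{x:x^T\Sigma^{-1}x\le1\}$. Statements about outer contours always refer to $\Omega_s$ as $s\to\infty$.

\begin{lemma}\label{basic}
Suppose that the $\mu_j$ have continuous densities $f_j(y)\le C\exp(-c\norm y^p)$, where $C,c,p>0$. Then the barycenter has a density, and:

1. $f_j(T_jx)\ge\lambda_j^de^{-s^2/2}$ for all $x\in\Omega_s$ and all $j$. In particular, $\Omega_s$ is compact.

2. $\mu(\R^d\setminus\Omega_s)\le s^ke^{-s^2/2}$ for $s\ge s_0$, where $k$ and $s_0$ depend only on $d,C,c,p$ and the number of marginals.
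\end{lemma}

\textbf{Proof.} For compact $E\subset\supp\mu$, the Lipschitz bound gives
\[
\mu(E)\le\mu_j(T_jE)\le\lambda_j^{-d}|E|\max_{T_jE}f_j .
\]
So $\mu$ has a density $f$. Every neighborhood of a point $x\in\Omega_s$ contains such a set $E$ with $|E|>0$ and $f\ge e^{-s^2/2}$ on $E$. Shrinking the neighborhood proves the first claim.

Since $x$ is an average of its components, for large $s$ we have
\[
\mu\{\norm x>s^{3/p}\}\le\sum_j\mu_j\{\norm y>s^{3/p}\}\le e^{-s^2/2}.
\]
Inside the ball of radius $s^{3/p}$, the mass outside $\Omega_s$ is at most $e^{-s^2/2}$ times the volume of the ball. \hfill$\square$

The next proposition is the expected behavior, against which the main theorem should be read. Taking limits of rescaled cyclically monotone sets is the method of \cite{VS}, and we use it again in Section \ref{s4}.

\begin{proposition}\label{two}
Let $\mu_j=E_d(0,\Sigma_j,\rho_j)$, $j=0,1$, where $\rho_j$ is continuous and $\log\rho_j(u)\sim-u/2$ as $u\to\infty$. Let $N(0,\Sigma_*)$ be the barycenter of the $N(0,\Sigma_j)$ with the same weights. Then $s^{-1}\Omega_s\to\{x:x^T\Sigma_*^{-1}x\le1\}$ in Hausdorff distance.
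\end{proposition}

\textbf{Proof.} Write $\norm y_j^2=y^T\Sigma_j^{-1}y$. By Lemma \ref{basic}, $\norm{T_jx}_j\le s+o(s)$ on $\Omega_s$. If $0<\norm y_j<\sigma$, then for large $s$ the unit ball around $sy$ has $\mu_j$-measure greater than $\mu(\R^d\setminus\Omega_{\sigma s})$, so it meets $T_j\Omega_{\sigma s}$. Hence $s^{-1}T_j\Omega_s$ tends to the unit ball of $\norm\cdot_j$.

Let $\Gamma$ be a subsequential limit of $s^{-1}\{(T_0x,T_1x):x\in\supp\mu\}$. By the preceding paragraph, each $y$ belongs to a pair $(y,y')\in\Gamma$ with $\norm{y'}_1\le\norm y_0$, and the same holds with the roles reversed. By (\ref{exchange}), $\Gamma$ is cyclically monotone. So $\Gamma\subset\partial\phi$ for a convex $\phi$, where $\phi$ and $\phi^*$ are finite and can be normalized to vanish at $0$.

Let $B$ be the positive definite solution of $B\Sigma_0B=\Sigma_1$, so that $\norm{By}_1=\norm y_0$. Along a solution of $\dot y=\Sigma_1^{-1}By$ we have, at almost every time,
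\[
\tfrac{\mathrm d}{\mathrm dt}\phi(y)=\inner{y'}{\Sigma_1^{-1}By}\le\norm{By}_1^2=\tfrac{\mathrm d}{\mathrm dt}\tfrac12\inner{By}y .
\]
Every solution tends to $0$ as $t\to-\infty$, so $\phi(y)\le\frac12\inner{By}y$. In the same way $\phi^*(y)\le\frac12\inner{B^{-1}y}y$, which gives the reverse inequality for $\phi$. Thus $\Gamma$ is the graph of $B$, and $x=(\lambda_0I+\lambda_1B)T_0x+o(s)$ uniformly on $\Omega_s$. The matrix $\lambda_0I+\lambda_1B$ maps $N(0,\Sigma_0)$ to $N(0,\Sigma_*)$, and the claim follows. \hfill$\square$

\begin{example}
The first numerical example of \cite{CZ} has equal weights, a Gaussian $\mu_1$, and $\mathrm d\mu_2\propto\exp(-(4y_1^2+y_2^2)^{0.6})\,\mathrm dy$. As in the first paragraph of the proof, $T_1=O(s)$ on $\Omega_s$, while $(s^2/2)^{-5/6}T_2\Omega_s\to\{4y_1^2+y_2^2\le1\}$. Therefore $(s^2/2)^{-5/6}\Omega_s\to\{4x_1^2+x_2^2\le1/4\}$. In this example the contour regions approach an ellipse.
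\end{example}

\section{Wasserstein barycenter of Gaussian distributions and one radially contoured distribution}\label{s4}

Fix $w$ as in (\ref{mu0}). Replacing $w(u)$ by $c^{-2}w(cu)$ only rescales $R$, so we may assume that $w\le1/8$ and that $w$ is supported in $(0,1/2)$. Then $V(u)=u^2/2+w(u)$ satisfies $u^2/2\le V(u)\le\max\{u,1\}^2/2$. Put
\[
\kappa(s)=\max\{u\ge0:V(u)\le s^2/2\},\qquad c_0=\int_0^1(s-\kappa(s))\,\mathrm ds .
\]
The function $\kappa$ is nondecreasing and upper semicontinuous. We have $\kappa(s)\le s$, with strict inequality where $w(s)>0$, so $0<c_0\le1/2$. We fix constants
\begin{equation}\label{const}
K=\frac4{c_0^2}\ge16,\qquad b=\frac1{100K^2},\qquad 0<\alpha\le10^{-8}K^{-7}.
\end{equation}

For $d\ge2\alpha^{-2}$, define
\[
\delta=\frac1{\alpha^2d-1},\qquad A=I+(\alpha\sqrt d-1)ee^T,\qquad\theta_k=\delta Ae_k .
\]
Note that $\delta A^2=\delta I+ee^T$. With $\Pi_k$ the orthogonal projection onto $\theta_k^\perp$, let
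\begin{equation}\label{muk}
\mu_k=N\big(0,\ \theta_k\theta_k^T+d^{-6}\Pi_k\big),\qquad k=1,\dots,d .
\end{equation}
From now on $\mu$ is the barycenter, with equal weights, of (\ref{mu0}) and (\ref{muk}).

For $x\in\supp\mu$ we decompose the components as
\[
T_0x=z=\zeta e+v,\quad v\perp e,\qquad\qquad T_kx=\tau_k\theta_k+n_k,\quad n_k\perp\theta_k,
\]
and we set $\tau=(\tau_1,\dots,\tau_d)$ and
\[
m=\frac1d\sum_k\tau_k,\qquad M=m+\alpha\zeta .
\]
Each $\tau_k$ is a standard normal variable under $\mu$, and
\begin{equation}\label{sum}
(d+1)x=z+\delta A\tau+\sum_kn_k,\qquad A(z+\delta A\tau)=M\mathbf 1+v+\delta\tau .
\end{equation}
By uniqueness of the barycenter, $\mu$ and $\Omega_s$ are invariant under $x\mapsto-x$ and under permutations of coordinates. By uniqueness \cite{Br} and continuity of the optimal maps $T_j$, permuting the coordinates of $x$ permutes those of $z$ and $\tau$ in the same way.

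\begin{lemma}\label{levels}
There is $R_0(d)\ge d$ such that the following hold for $R\ge R_0(d)$, $s\ge R/d$ and $s'=(1+1/d)s$.

1. On $\Omega_s$ we have $\norm z\le R\kappa(s'/R)\le s'$, $|\tau_k|\le s'$ and $\norm{n_k}\le d^{-3}s'$.

2. Some point of $\Omega_{s'}$ has $|\tau_1-s|\le1$.

3. If $s\ge R$ and $\norm y\le s$, then $\mu\{x\in\Omega_{s'}:\norm{z-y}\le1\}\ge e^{-s'^2/2}$.
\end{lemma}

\textbf{Proof.} Fix $d$. Since $w$ vanishes near $0$, the normalizer of $\mu_0$ stays between two positive constants for $R\ge1$. So Lemma \ref{basic} applies uniformly in $R$. Its first part gives
\[
2R^2V(\norm z/R)\le s^2+C,\qquad \tau_k^2+d^6\norm{n_k}^2\le s^2+C
\]
on $\Omega_s$, and $s^2+C\le s'^2$ when $R$ is large. The events $|\tau_1-s|\le1$ and $\norm{z-y}\le1$ have probability at least $ce^{-(s+1)^2/2}$, the second by the upper bound on $V$. For large $R$, the second part of Lemma \ref{basic} shows that this exceeds $\mu(\R^d\setminus\Omega_{s'})+e^{-s'^2/2}$. \hfill$\square$

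Only four coordinates and the level will matter. Let
\[
G_{d,R}=\big\{(\zeta(x),m(x),v_1(x),\tau_1(x),s):\ s\ge R/d,\ x\in\Omega_s\big\}\subset\R^5 .
\]

\begin{definition}[Limit system]
A limit system with threshold $s_*<\infty$ is a limit $G$ of sets $a_i^{-1}G_{d_i,R_i}$, where $d_i\to\infty$, $R_i\ge R_0(d_i)$, $a_i>0$ and $R_i/a_i\to s_*$. We write its points as $P=(\zeta,m,\xi,t,s)$, and put $M=m+\alpha\zeta$ and $r=M+\xi$. Primes and indices on $P$ carry over to these quantities.
\end{definition}

\begin{lemma}\label{system}
Every limit system $G$ has the following properties.

(G1) Each point satisfies $\zeta^2+\xi^2\le s^2$, $|m|\le s$ and $|t|\le s$. If $a_i=R_i$, it also satisfies $|\xi|\le\kappa(s)$.

(G2) Whenever $s>0$, $s\ge s_*$ and $\zeta^2+\xi^2\le s^2$, some point of $G$ has these three coordinates. For every $u>0$, some point has $t=s=u$.

(G3) $(\zeta-\zeta')(m-m')\ge0$ for all $P,P'\in G$.

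(G4) For $P,P_1,\dots,P_n\in G$, with the convention $t_0=m$,
\[
M(t_n-m)+\tfrac12(t_n-m)^2\le\sum_{l=1}^nr_l(t_l-t_{l-1}).
\]
\end{lemma}

\textbf{Proof.} Since $a_i\to\infty$, (G1) and (G2) follow from Lemma \ref{levels}. For the first part of (G2), use $y=a_i(\zeta e+\xi(e_1-\mathbf 1/d))$ and the level $\max\{a_is,R_i\}$.

For the other two properties we apply (\ref{exchange}) to points of one region $\Omega_s$, with $s$ a fixed multiple of $a_i$. Implied constants may depend on $\alpha$ and $n$, but not on $d$, $R$ or $s$. Even when the components are taken from different points of $\Omega_s$, we have $\norm{z+\delta A\tau}=O(s)$ and $\norm{\sum_kn_k}=O(s/d^2)$. Therefore
\[
\frac1{2\delta}\Big\|z+\delta A\tau+\sum_kn_k\Big\|^2=\frac{\norm z^2}{2\delta}+\frac\delta2\sum_k\tau_k^2+H+O(s^2/d),
\]
where
\[
H=\inner v\tau+d\big(\alpha\zeta m+\tfrac12m^2\big).
\]
The totals of the first two terms do not change when components are exchanged. So an exchange increases the total of $H$ by at most $O(s^2/d)$ per point involved. We also have $\inner v\tau=O(\sqrt d\,s^2)$.

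Exchanging the $0$-th components of two points gives $d\alpha(\zeta-\zeta')(m-m')\ge-O(\sqrt d\,s^2)$. Dividing by $da_i^2$ and passing to the limit proves (G3).

For (G4), take $x,x_1,\dots,x_n\in\Omega_s$, and write $t_l=\tau_1(x_l)$ and $r_l=M(x_l)+v_1(x_l)$. Let $x_{l,k}\in\Omega_s$ be $x_l$ with coordinates $1$ and $k$ interchanged. At this point $\tau_k=t_l$ and $M+v_k=r_l$. Put $x_{0,k}=x$. For each $k=1,\dots,d$, give to $x$ the $k$-th component of $x_{n,k}$, and give to $x_{l,k}$ that of $x_{l-1,k}$, for $l=1,\dots,n$.

At $x$ the vector $\tau$ becomes $t_n\mathbf 1$, so $H$ changes by
\[
d\big(M(t_n-m)+\tfrac12(t_n-m)^2\big)+O(\sqrt d\,s^2).
\]
At $x_{l,k}$ only $\tau_k$ changes, say by $u$, and $H$ changes by $r_lu+u^2/(2d)\ge r_lu$. Here $u=t_{l-1}-t_l$ if $l\ge2$. If $l=1$, then $u=\tau_k(x)-t_1$, whose average over $k$ is $m-t_1$. The sum of these $nd+1$ changes is at most $O(s^2)$. Dividing by $da_i^2$ and passing to the limit proves (G4). \hfill$\square$

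\begin{lemma}\label{rec}
Let $G$ be a limit system and $P'\in G$. Every $P\in G$ with $\max\{s_*,|\zeta|\}<m'$ satisfies
\begin{equation}\label{low}
\alpha\zeta'\ge M-\frac{\zeta^2}{m'} .
\end{equation}
If $m'>0$, then some $P\in G$ with $|\zeta|\le m'$ satisfies
\begin{equation}\label{up}
\alpha\zeta'\le M-\frac{\zeta^2}{2m'} .
\end{equation}
\end{lemma}

\textbf{Proof.} By (G4) with $n=1$, every $P''\in G$ satisfies
\begin{equation}\label{mono}
(t''-m')(r''-M')\ge0 .
\end{equation}
For (\ref{low}), take $s''$ slightly below $m'$ and $\zeta''$ slightly above $\zeta$. By (G2) there is a point $P''$ with these coordinates and $\xi''=\sqrt{s''^2-\zeta''^2}$. It has $m''\ge m$ by (G3), and $t''<m'$ by (G1). So $M'\ge r''\ge M+\xi''$. Letting $s''\to m'$ and $\zeta''\to\zeta$ gives
\[
m'+\alpha\zeta'\ge M+\sqrt{m'^2-\zeta^2}\ge M+m'-\zeta^2/m' .
\]

For (\ref{up}), take points with $t''=s''$ decreasing to $m'$. They satisfy $r''\ge M'$ by (\ref{mono}). A cluster point $P$ has $s=m'$, and
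\[
m'+\alpha\zeta'\le r\le M+\sqrt{m'^2-\zeta^2}\le M+m'-\zeta^2/(2m').
\]
This completes the proof. \hfill$\square$

\begin{remark}
The following heuristic explains the instability, and is not used in the proofs. The function $H$ has the form of a Curie--Weiss interaction, with spins $\tau_k$, mean spin $m$ and external field $\alpha\zeta$. Lemma \ref{rec} computes the relation between $\zeta$ and $m$ from the same relation at smaller scales. If $\zeta=qm$ there, then $\zeta'\approx q'm'$ with $q'=1/(2\alpha q^2)$. The Gaussian barycenter corresponds to the fixed point of this map, where its derivative is $-2$.
\end{remark}

We now describe the pattern that replaces the linear relation. In it, $m$ reaches the order $a$ while $\zeta$ is still of order $a$, and then stays of that order until $\zeta$ is of order $a/\alpha$.

\begin{definition}[Plateau]
A set $G_{d,R}$, or a limit system, has a plateau at $a>0$ if it contains points $P_-$ and $P_+$ with
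\[
m_->a,\quad|\zeta_-|<9Ka,\qquad m_+<Ka,\quad\zeta_+>ba/\alpha,\qquad s_\pm<a/\alpha .
\]
It has a weak plateau at $a$ if the corresponding nonstrict inequalities hold.
\end{definition}

In a limit system with a weak plateau at $1$, (G3) gives two implications:
\begin{equation}\label{flat}
\zeta\ge10K\ \Longrightarrow\ M\ge m\ge1,\qquad\qquad M\ge2K\ \Longrightarrow\ |\zeta|\ge b/\alpha .
\end{equation}
For the second, note that $|\zeta|<b/\alpha$ forces $m\le K$, and so $M<K+b$.

\begin{lemma}\label{seed}
A limit system with $a_i=R_i$ has a plateau at $a=K^{-1/2}=c_0/2$.
\end{lemma}

\textbf{Proof.} Here $s_*=1$. Since $G$ is closed, (G1) and (G2) show that $0\in G$. Let $P_-$ maximize $M$ on the compact set $G\cap\{s\le1\}$. Apply (G4) to $P=0$ and to points $P_l$ with $t_l=s_l=l/n$. This gives
\[
\frac12\le\frac1n\sum_{l=1}^nr_l\le M_-+\frac1n\sum_{l=1}^n\kappa(l/n).
\]
The last term tends to $\frac12-c_0$, so $M_-\ge c_0=2a$. As $|\zeta_-|\le s_-\le1$, we get $m_-\ge2a-\alpha>a$, and $P_-$ is as required.

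By (\ref{low}) with $P=P_-$, every point with $m'\ge1/a=Ka$ has $\alpha\zeta'\ge a$. Hence the point $P_+$ with $\zeta_+=s_+=a/(2\alpha)$, given by (G2), has $m_+<Ka$. \hfill$\square$

\begin{lemma}\label{next}
Let $G$ be a limit system with $s_*\le\sqrt K$ and a weak plateau at $1$. Then $G$ has a plateau at some $a\in[1/(4\alpha),K/\alpha]$. It also contains a point $Q$ with $\xi_Q=0$, $s_Q=2K/\alpha$ and $M_Q\ge1/(2\alpha)$.
\end{lemma}

\textbf{Proof.} By (\ref{low}) with $P=P_-$, for every $P'\in G$,
\begin{equation}\label{half}
m'\ge400K^2\ \Longrightarrow\ \alpha\zeta'\ge1-9K\alpha-\tfrac{81}{400}\ge\tfrac12 .
\end{equation}
Use (G2) to choose $Q$ with $\zeta_Q=s_Q=2K/\alpha$ and $\xi_Q=0$, and put $h=m_Q$. By (\ref{flat}) and (G1), $1\le h\le2K/\alpha$. Applying (\ref{up}) to $P'=Q$, we get a point $P$ with
\begin{equation}\label{source}
|\zeta|\le h,\qquad M\ge2K+\frac{\zeta^2}{2h}.
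\end{equation}
By (\ref{flat}), $|\zeta|\ge b/\alpha$. Since $\alpha\zeta\le\alpha h\le2K$, it follows from (\ref{const}) that
\[
m\ge\frac{\zeta^2}{2h}\ge\frac{b^2}{4K\alpha}\ge400K^2 .
\]
We can therefore apply (\ref{half}) to $P$. This improves the bound on $\zeta$ to one that does not involve $b$:
\[
\frac h{4K}\le\frac1{2\alpha}\le\zeta\le h\le\frac{2K}\alpha .
\]
In particular $M_Q\ge h\ge1/(2\alpha)$.

Now let $P'$ be any point with $m'\ge4h$. By (\ref{low}) and (\ref{source}),
\[
\alpha\zeta'\ge\frac{\zeta^2}{2h}-\frac{\zeta^2}{4h}\ge\frac h{64K^2}>bh .
\]
So the point $Q'$ with $\zeta_{Q'}=s_{Q'}=bh/\alpha$, given by (G2), has $m_{Q'}<4h$.

Take $a=h/2\in[1/(4\alpha),K/\alpha]$. Then
\[
m_Q=2a,\quad\zeta_Q=s_Q\le8Ka,\qquad m_{Q'}<8a,\quad\zeta_{Q'}=s_{Q'}=2ba/\alpha .
\]
Thus $Q$ and $Q'$ form a plateau at $a$. \hfill$\square$

The lemma turns nonstrict inequalities into strict ones. This allows us to return to a fixed dimension and iterate there without accumulating errors.

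\begin{theorem}\label{plateaus}
For all sufficiently large $d$ and all $R\ge R_0(d)$, the set $G_{d,R}$ has plateaus at an infinite sequence of scales. The first is $R/\sqrt K$, and each ratio of consecutive scales lies in $[1/(4\alpha),K/\alpha]$.
\end{theorem}

\textbf{Proof.} Otherwise there are $d_i\to\infty$ and $R_i\ge R_0(d_i)$ such that one of the following holds for every $i$.

The first possibility is that $G_{d_i,R_i}$ has no plateau at $R_i/\sqrt K$. A subsequence of $R_i^{-1}G_{d_i,R_i}$ converges, and its limit has a plateau at $K^{-1/2}$ by Lemma \ref{seed}. The defining inequalities are strict, so they hold for approximating points when $i$ is large. This is a contradiction.

The second is that $G_{d_i,R_i}$ has a plateau at some $a_i\ge R_i/\sqrt K$, but none in $[a_i/(4\alpha),Ka_i/\alpha]$. After division by $a_i$, the two points of the plateau stay bounded, by Lemma \ref{levels}. So a subsequence of $a_i^{-1}G_{d_i,R_i}$ converges to a limit system with $s_*\le\sqrt K$ and a weak plateau at $1$. The plateau given by Lemma \ref{next} again passes to the approximating sets, a contradiction. \hfill$\square$

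\section{Counterexamples for generator functions with a common tail}\label{s5}

We read the plateaus from a planar image of the contour regions. Define a linear map $\ell=(\ell_0,\ell_1):\R^d\to\R^2$ by
\[
\ell_0(x)=\frac{d+1}d\inner{Ax}{\mathbf 1},\qquad\ell_1(x)=(d+1)\inner{Ax}{e_1}-\ell_0(x).
\]
The form $\ell_0$ is a positive multiple of $\inner x{\mathbf 1}$. By (\ref{sum}) and Lemma \ref{levels},
\begin{equation}\label{proj}
\ell(x)=(M,v_1)+O(s/d)\qquad\text{for }x\in\Omega_s,\ s\ge R/d .
\end{equation}

\begin{lemma}\label{shape}
Let $d_i\to\infty$ and $R_i\ge R_0(d_i)$, and let $G_{d_i,R_i}$ have a plateau at $a_i\ge R_i/\sqrt K$. Suppose that $s_i/a_i\to\sigma\in[20K^2,\infty)$ and that the corresponding sets $a_i^{-1}\ell(\Omega_{s_i})$ tend to $F\subset\R^2$ in Hausdorff distance. Then $F$ is not an ellipsoid. If $\sigma=3K/\alpha$, then $F$ is not convex.
\end{lemma}

\textbf{Proof.} Along a subsequence, $a_i^{-1}G_{d_i,R_i}$ converges to a limit system $G$ with $s_*\le\sqrt K$ and a weak plateau at $1$. By (\ref{proj}), each point of $F$ is the pair $(M,\xi)$ of a point of $G$ with $s=\sigma$. Conversely, $F$ contains the pair $(M,\xi)$ of each point of $G$ with $s<\sigma$. Also $F=-F$.

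By (G1) and (\ref{flat}), we have $|\xi|\le\sigma$ on $F$, and
\begin{equation}\label{drop}
(M,\xi)\in F,\ M\ge2K\ \Longrightarrow\ \sigma^2-\xi^2\ge b^2/\alpha^2 .
\end{equation}
Put $\eta=\sqrt{\sigma^2-100K^2}$. Apply (G2) with $\zeta=10K$, $|\xi|<\eta$ and $s^2=\zeta^2+\xi^2$, and let $\xi\to\pm\eta$. By (\ref{flat}), $F$ contains points $(M_1,\eta)$ and $(M_2,-\eta)$ with $M_1,M_2\ge1$.

Suppose that $F$ is an ellipsoid. By symmetry and convexity it contains the four points $(\pm1,\pm\eta)$. So it is nondegenerate, and $F=\{pM^2+2cM\xi+q\xi^2\le1\}$ for a positive definite form with $q\ge\sigma^{-2}$ and $p+q\eta^2\le1$. It follows that $p\le100K^2/\sigma^2$, and hence $4K^2p\le1$. Choose $\xi$ with $q\xi^2=1-4K^2p$ and $c\xi\le0$. Then $(2K,\xi)\in F$, and
\[
\xi^2\ge\eta^2(1-4K^2p)\ge\sigma^2-100K^2-400K^4 .
\]
By (\ref{const}), this contradicts (\ref{drop}).

Suppose that $\sigma=3K/\alpha$ and that $F$ is convex. By Lemma \ref{next}, $F$ contains $(M_Q,0)$ with $M_Q\ge1/(2\alpha)$. Average this point and $(M_1,\eta)$ with weights $4K\alpha$ and $1-4K\alpha$. The result has $M\ge2K$ and
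\[
\sigma^2-\xi^2\le100K^2+8K\alpha\sigma^2=100K^2+72K^3/\alpha<b^2/\alpha^2 .
\]
This also contradicts (\ref{drop}). \hfill$\square$

\begin{theorem}\label{main}
Let $w:[0,\infty)\to[0,\infty)$ be continuous and not identically zero, with compact support in $(0,\infty)$, and let $L>1$. For every sufficiently large $d$ there are nondegenerate centered Gaussian distributions $\mu_1,\dots,\mu_d$ on $\R^d$ with the following property. For every sufficiently large $R$, with $\mu_0$ given by (\ref{mu0}), the barycenter $\mu$ of $\mu_0,\dots,\mu_d$ with equal weights satisfies:

1. $\displaystyle\liminf_{s\to\infty}\ \inf_E\,d_H(s^{-1}\Omega_s,E)>0$, where $E$ ranges over all ellipsoids.

2. $\displaystyle\limsup_{s\to\infty}\ \inf_C\,d_H(s^{-1}\Omega_s,C)>0$, where $C$ ranges over all nonempty compact convex sets.

3. The decay rate $J(u)=-u^{-2}\log\mu\{x:\inner x{\mathbf 1}\ge u\}$ satisfies
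\[
0<\liminf_{u\to\infty}J(u)<\infty,\qquad\limsup_{u\to\infty}J(u)\ge L\liminf_{u\to\infty}J(u).
\]
\end{theorem}

\textbf{Proof.} Choose $\alpha\le1/(KL)$ in (\ref{const}), and take the distributions (\ref{muk}). We show that each statement holds for all large $d$ and all $R\ge R_0(d)$. Below, a scale means a member of the sequence in Theorem \ref{plateaus}.

\textbf{Step 1.} Suppose that the first statement fails for $d_i\to\infty$ and $R_i\ge R_0(d_i)$. Since $\ell$ is linear, for each $i$ there is a level $s_i\ge20K^2R_i$ such that $\ell(\Omega_{s_i})$ is within Hausdorff distance $s_i/i$ of a planar ellipsoid. Let $a_i$ be the last scale with $20K^2a_i\le s_i$. Then $s_i/a_i\le20K^3/\alpha$. Along a subsequence, $s_i/a_i$ and the uniformly bounded sets $a_i^{-1}\ell(\Omega_{s_i})$ converge. The limit set is a Hausdorff limit of ellipsoids, so it is an ellipsoid. This contradicts Lemma \ref{shape}.

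\textbf{Step 2.} Suppose that the second statement fails along such a sequence. For each $i$, choose a scale $a_i$ so large that, with $s_i=3Ka_i/\alpha$, the set $\ell(\Omega_{s_i})$ is within distance $s_i/i$ of a convex set. A subsequential limit of $a_i^{-1}\ell(\Omega_{s_i})$ is then convex, which again contradicts Lemma \ref{shape}.

\textbf{Step 3.} For all large $d$, all $R\ge R_0(d)$ and every scale $a$, we have
\[
\ell_0>a/2\ \text{ on }\ \Omega_{11Ka}\cap\{\zeta\ge10Ka-1\},\qquad\ell_0<2Ka\ \text{ on }\ \Omega_{ba/(2\alpha)} .
\]
Indeed, by (\ref{proj}), a sequence of violations with $d_i\to\infty$ would produce a limit system with a weak plateau at $1$ and a point violating (\ref{flat}).

Fix such $d$ and $R$. Apply the third part of Lemma \ref{levels} with $s=10Ka$ and $y=se$, and then the second part of Lemma \ref{basic}. As $a\to\infty$ through the scales, we get
\[
\mu\{\ell_0\ge a/2\}\ge e^{-121K^2a^2/2},\qquad\mu\{\ell_0\ge2Ka\}\le e^{-(1-o(1))b^2a^2/(8\alpha^2)} .
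\]
So $-u^{-2}\log\mu\{\ell_0\ge u\}$ has lower limit at most $242K^2$ and upper limit at least $b^2/(32K^2\alpha^2)$. By (\ref{const}), the second number is at least $1/(K\alpha)\ge L$ times the first. The lower limit is positive, because $\mu\{\norm x>u\}\le\sum_j\mu_j\{\norm y>u\}$. Finally, replacing $\ell_0$ by $\inner x{\mathbf 1}$ multiplies both limits by the same positive constant. \hfill$\square$

The perturbation in the theorem can be very mild.

\begin{example}
Given $0<\varepsilon<1$, take $w$ smooth with $|w''(u)|\le\varepsilon$ and $|w'(u)|\le\varepsilon u$. For every $R$ and $d$, the density $f_0$ of $\mu_0$ satisfies
\[
(1-\varepsilon)I\le-\nabla^2\log f_0\le(1+\varepsilon)I .
\]
All the marginals are then smooth, strongly log-concave and elliptically contoured. With $d$ and $\mu_1,\dots,\mu_d$ fixed, $\mu_0$ is within total variation distance $O(e^{-cR^2})$ of $N(0,I)$, for some $c>0$. If $\mu_0$ is replaced by $N(0,I)$, the barycenter is Gaussian and $J$ has a limit. For $\mu_0$ itself and any large $R$, the barycenter is not even quasi-concave, and $J$ has no limit.
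\end{example}

\section{Conclusion and discussion}\label{s6}

A common generator function makes the Wasserstein barycenter elliptically contoured, but a common tail does not make it so even asymptotically. For two elliptically contoured distributions with Gaussian tails, a change of the generators on a bounded interval is forgotten at infinity. For many distributions, one such change in one radially contoured marginal can affect the shape of all the outer contours. In particular, exactly Gaussian marginal tails do not determine the tail of the barycenter, even on the logarithmic scale.

The proof uses $d+1$ marginals in a very large dimension $d$, and the compactness argument gives no explicit value for it. We do not know whether the same phenomenon occurs with three marginals, or in the plane. The covariance matrices (\ref{muk}) are also strongly anisotropic and do not commute. It would be useful to know whether commuting or well-conditioned covariance matrices restore the conclusion of Proposition \ref{two} for any number of marginals.

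\end{document}
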